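# Complexity of Solving Linear Interval Equations: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short proof is given of Rohn's theorem that, unless P = NP, a polynomial-time enclosure algorithm either fails on some member of a special family of linear interval systems, or has overestimation on that family exceeding every polynomial in the system size.

**Keywords.** Linear interval equations, enclosure, overestimation, maximum cut, NP-hardness

## 1 Introduction

Consider a square system of linear interval equations

$$A^Ix=b^I \tag{1.1}$$

with solution set $X=\{x;\ Ax=b \text{ for some } A\in A^I,\ b\in b^I\}$. Any interval vector $[\underline y,\overline y]$ containing $X$ is called an *enclosure*. When all matrices in $A^I$ are nonsingular, the best enclosure $[\underline x,\overline x]$ has the endpoints

$$\underline x_i=\min_X x_i,\qquad \overline x_i=\max_X x_i .$$

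Finding them is NP-hard (Rohn and Kreinovich [14]). Rohn [11] showed that the hardness persists when a polynomial overestimation is tolerated, even on the special families $H_\varepsilon$ defined below. His proof recovers the norm $\|A\|_{\infty,1}$ of a so-called $MC$-matrix from a good enclosure, by a case distinction and rounding. It then quotes the NP-hardness of that norm [10]. This in turn is proved by using positive definiteness to express the norm as the maximum of a quadratic form, and by relating the form to the maximum cut problem [9], [12].

In this note the full theorem is obtained from two observations. First, multiplication by an $MC$-matrix preserves the signs of a $\pm1$-vector. So $\overline x_1$ can be found by adding up rows, and positive definiteness and the results on the matrix norm are not needed. Second, no exact value has to be recovered from the enclosure. An enclosure gives a test that accepts every graph with a large cut. If P $\ne$ NP, the test must also accept a graph without one, and this graph yields the required system.

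The families $H_\varepsilon$ and the scaling of the right-hand side are Rohn's [11]. Encoding cuts by a multiple of the identity minus an adjacency matrix, and the resulting affine expression in the cut size, are due to Poljak and Rohn [8] (see also Foniok [2]). The closest precedent for the row-by-row evaluation is Hendrickx and Olshevsky [5, Proposition 2.1]. Their argument concerns incidence matrices and therefore does not cover $H_\varepsilon$.

## 2 Preliminaries

We take two classical facts from the literature.

- The inverse of a nonsingular rational matrix can be computed in polynomial time (Edmonds [1]).
- The *set splitting* problem is NP-complete: given a list of triples of symbols (repetitions allowed), decide whether the symbols can be given signs so that both signs occur in every triple (Lovász [6], Schaefer [15]; see [3, problem SP4]).

Let $G$ be a simple graph with vertices $1,\dots,m$, where $m\ge1$, and edge set $E$. A sign vector $z\in\{-1,1\}^m$ *cuts* the edge $ij$ if $z_i\ne z_j$. Write $c(z)$ for the number of edges cut, and put $c(G)=\max_z c(z)$.

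The following standard result (Garey, Johnson and Stockmeyer [4]) also underlies the earlier proof. For completeness we derive it by a variant of the textbook triangle construction [7], for which no novelty is claimed.

**Proposition 1** *Given a simple graph $G$ and an integer $K$, it is NP-hard to decide whether $c(G)\ge K$.*

*Proof.* Given $q$ triples, take their symbols as vertices. For each triple $(r,s,t)$ add a triangle on three new vertices $r',s',t'$, together with the edges $rr',ss',tt'$. The resulting graph $G$ is simple. A triangle has two cut edges if its corners carry both signs, and none otherwise. So at most five of the six added edges are cut. Five are cut exactly when $r,s,t$ carry both signs and $r',s',t'$ have the respective opposite signs. Hence $c(G)\ge5q$ if and only if all the triples can be split simultaneously. □

The *$MC$-matrix* of $G$ is the symmetric $m\times m$ matrix $A$ with $a_{ii}=m$, with $a_{ij}=-1$ for $ij\in E$, and with zeros elsewhere. Each vertex has fewer than $m$ neighbours, so $A$ is strictly diagonally dominant and thus nonsingular.

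For rational $\varepsilon>0$, the family $H_\varepsilon$ consists of all systems (1.1) with

$$A^I=\begin{pmatrix}1&[-\varepsilon e^T,\varepsilon e^T]\\0&A^{-1}\end{pmatrix},\qquad b^I=\begin{pmatrix}0\\ [-\beta e,\beta e]\end{pmatrix}. \tag{2.1}$$

Here $A$ is an $MC$-matrix of any order $m\ge1$, the number $\beta>0$ is rational, and $e=(1,\dots,1)^T$. The size of the system is $n=m+1\ge2$.

As in [11], an *enclosure algorithm* takes a square system (1.1) with rational data and halts with either a rational enclosure or a report of failure.

## 3 Main result

**Theorem 1 (Rohn [11])** *Assume P $\ne$ NP. Let a polynomial-time enclosure algorithm and a rational $\varepsilon>0$ be given. Then*

- *either the algorithm fails on some system in $H_\varepsilon$,*
- *or, for every rational $\alpha>0$ and every integer $k\ge0$, there is a system in $H_\varepsilon$, of size $n\ge2$, on which its output $[\underline y,\overline y]$ satisfies*

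$$\underline y_1\le\underline x_1-\alpha n^k<\overline x_1+\alpha n^k\le\overline y_1. \tag{3.1}$$

**Comment.** This is the full statement of [11, Theorem 1]: the family is the same, $\varepsilon$ is arbitrary, and both endpoints are overestimated on one system.

*Proof.* The solutions of (2.1) are the vectors

$$x=\begin{pmatrix}\varepsilon\beta\,u^TAz\\ \beta Az\end{pmatrix},\qquad u,z\in[-1,1]^m .$$

For fixed $z$, the extreme values of $x_1$ are $\pm\varepsilon\beta\sum_i|(Az)_i|$. This sum is convex in $z$, so it attains its maximum at a sign vector. For a sign vector $z$, the number $z_i(Az)_i=m-\sum_{j:\,ij\in E}z_iz_j$ is positive, since $i$ has fewer than $m$ neighbours. It therefore equals $|(Az)_i|$. Adding over $i$ gives $m^2-2|E|+4c(z)$, and so

$$\overline x_1=-\underline x_1=\varepsilon\beta\,\bigl(m^2-2|E|+4c(G)\bigr). \tag{3.2}$$

Now suppose that the algorithm never fails on $H_\varepsilon$, and fix $\alpha$ and $k$. Given a pair $(G,K)$, run the algorithm on the system (2.1) of $G$ with $\beta=\alpha n^k/\varepsilon$. Accept the pair if

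$$\underline y_1\le-T\ \text{ and }\ T\le\overline y_1,\qquad\text{where } T=\varepsilon\beta\,\bigl(m^2-2|E|+4K\bigr). \tag{3.3}$$

This test takes polynomial time. It accepts every pair with $c(G)\ge K$, because (3.2) then gives $\underline y_1\le\underline x_1\le-T$ and $T\le\overline x_1\le\overline y_1$. By Proposition 1 and P $\neq$ NP, it must also accept some pair with $c(G)\le K-1$. For that pair, (3.2) and $\varepsilon\beta=\alpha n^k$ give

$$-T\le\underline x_1-\alpha n^k<\overline x_1+\alpha n^k\le T,$$

and (3.1) follows from (3.3). □

## 4 Application: three standard methods

In [11], Theorem 1 is applied to three enclosure methods under the assumption P $\ne$ NP. For these methods, formula (3.2) exhibits the overestimation without that assumption. Write $A^I=[A_c-\Delta,A_c+\Delta]$ and $b^I=[-\delta,\delta]$ in (2.1). Each method returns $\overline y_1\ge\varepsilon\beta\,e^T|A|e$:

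1. *Interval Gaussian algorithm with partial pivoting.* The first row is never changed, so back substitution gives $\overline y_1\ge\varepsilon\sum_{i=1}^m\overline y_{i+1}$. Moreover, $\overline y_{i+1}\ge\overline x_{i+1}=\beta(|A|e)_i$.
2. *Explicit bounds.* Here $\overline y=(I-|A_c^{-1}|\Delta)^{-1}|A_c^{-1}|\delta=(I+\Delta)|A_c^{-1}|\delta$, whose first entry is $\varepsilon\beta\,e^T|A|e$.
3. *Preconditioning by $A_c^{-1}$.* The first equation is unchanged, while $(x_2,\dots,x_n)^T$ now ranges over the whole box $[-\beta|A|e,\beta|A|e]$. Hence $x_1$ reaches $\varepsilon\beta\,e^T|A|e$.

Since $e^T|A|e=m^2+2|E|$, in all three cases

$$\overline y_1-\overline x_1\ge4\varepsilon\beta\,\bigl(|E|-c(G)\bigr).$$

For a triangle the right-hand side is $4\varepsilon\beta$. As $\beta$ is arbitrary, the absolute overestimation is unbounded already for $n=4$. An earlier explicit example of this size for preconditioning is due to Rohn [13].

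## 5 Concluding remark

The proof of Theorem 1 uses only that $\alpha n^k$ is a positive rational number computable in time polynomial in $n$. Any other such bound, for instance $2^{n^k}$, may take its place in (3.1). The argument in [11] admits the same extension.
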